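# The optimal dual-space algorithm and the critical fragment in crystallographic phase retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** Crystallographic phase retrieval algorithms alternate between operations on voxels and operations on Fourier coefficients. We find the best algorithm of this kind for a crystal with independent, identically distributed, finitely-valued voxels, given all the Fourier moduli and voxel-wise prior information such as a known fragment. The Fourier transform is the ordinary deterministic one, on a grid of prime side, and the number $N$ of voxels tends to infinity at a fixed number of iterations. The least attainable error obeys a scalar recursion. Its limit is also the least error attainable by polynomials of bounded degree in the data. For $M=\sigma N$ equal atoms there is a sharp threshold. A random fragment above a critical size can be completed, up to an arbitrarily small fraction of errors, with a bounded number of Fourier transforms. Below that size the error of both classes of methods stays bounded away from zero. The critical size is $(2\ln2-1+O(\sigma))\,M^2/N$ atoms.

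## 1. Introduction

A diffraction experiment on a crystal records the moduli of the Fourier coefficients of the electron density and loses their phases. The algorithms that recover the phases in practice impose prior knowledge voxel by voxel, and the data reflection by reflection. We call them *dual-space algorithms*. Examples are the hybrid input-output map [1] and the difference map [2],
$$\rho\mapsto\rho+\beta(\Pi_1\circ f_2-\Pi_2\circ f_1)(\rho),\qquad f_i=(1+\gamma_i)\Pi_i-\gamma_i ,\tag{1}$$
where $\Pi_1,\Pi_2$ project on the two constraints.

Elser [3] optimized the $\gamma_i$ by linearizing (1) at the solution and treating the two tangent spaces as randomly oriented. He supported this treatment, for randomly placed atoms, by a non-rigorous argument about triplet phase invariants. The hard part of phase retrieval, however, takes place far from the solution. For $M$ atoms and $N$ Fourier samples, measured run times grow exponentially in $M^2/N$ [4]. Yet a small known fragment is often enough to complete a large structure [5].

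Here the optimization is carried out without linearizing, and over all dual-space algorithms at once. The voxels are independent and identically distributed with finitely many values, the grid has prime side, all moduli are known, and $N\to\infty$ first. There are three results.

* The least error after $k$ iterations is given by a scalar recursion, and an explicit algorithm attains it (Theorem 1).
* No polynomial of bounded degree in the data, whatever its coefficients, beats the limit of this recursion (Theorem 2). This covers polynomial operations on the Patterson function and frequency-dependent weights, which dual-space algorithms do not use.
* For equal atoms of density $\sigma=M/N$, a random fragment can be completed by these methods, to arbitrary accuracy, if its size exceeds a critical value, and cannot be if it is smaller. The critical number of atoms is (Theorem 3)
$$\bigl(2\ln 2-1+O(\sigma)\bigr)\,\frac{M^2}{N}.\tag{2}$$

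The empirical hardness index of [4] thus acquires an exact meaning. For comparison, the recovery guarantee of [6] stops below $\sqrt N$ atoms and uses oversampled data, and the recent stability results of [7] reach $\sqrt N$ atoms quantitatively and $N^{1-\epsilon}$ generically.

The optimal algorithm is a form of vector approximate message passing. That method, and recursions like ours, are known for randomly rotated measurement matrices [8, 9]. Its ingredients also have crystallographic antecedents in Sim's weights and the bias corrections of Read and Abrahams [10]. Universality theorems extend such recursions to structured matrices with added randomness [11], and Gorini, Jones, Kunisky and Pesenti [12] treat deterministic real symmetric transforms. Proposition 3 below is in the spirit of [12], and the use of trees comes from that literature. It needs a separate proof, since our transform is complex and the operations on its two sides differ. Optimality among first-order methods is known for Gaussian matrices [13], and optimality among bounded-degree polynomials for the spiked Wigner model [14]. Cumulants were introduced into polynomial lower bounds in [15]. Those proofs rely on independent matrix entries or independent noise. In crystallography the measurement contains no randomness at all.

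Section 2 defines the algorithms and states the two optimality theorems. Section 3 finds the large-$N$ limit of any dual-space algorithm, and Section 4 optimizes it. Polynomial estimators are treated in Section 5. Section 6 gives the optimal parameters and derives (2). The basic ensemble average is computed in the Appendix.

## 2. Dual-space algorithms

### 2.1. The ensemble

The grid is $G=\mathbb Z_m^d$, with $d$ fixed and $m$ a prime tending to infinity. Put $N=m^d$, $\chi_q(r)=\exp(2\pi i\,q\cdot r/m)$ and $\hat x_q=N^{-1/2}\sum_r\chi_q(r)x_r$.

The voxels carry independent copies $\xi_r$ of a variable $\xi$ with finitely many values, whose law does not depend on $N$. The object is $\rho_r=\rho(\xi_r)$, and the prior information is a *hint* $w_r=w(\xi_r)$. We assume that $\rho$ is not a function of $w$, and write $z$ for $\rho$ shifted and scaled to mean zero and variance one.

The data are the hints, the moduli $|\hat z_q|$ for $q\ne0$, and $\hat\rho_0$. The *error* of an estimate $x$ is $\mathbb E(z_0-x_0)^2$, so the trivial estimate has error 1.

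In the *atomic ensemble*, each voxel holds an atom ($\rho=1$) with probability $\sigma$ and is otherwise empty ($\rho=0$). Each atom is revealed independently with probability $\epsilon<1$, and $w$ is the indicator of the revealed fragment. The general setting also allows several elements, fragments with wrong atoms, and a known random support. A random start is modelled by an independent component of $w$.

### 2.2. The algorithms

A dual-space algorithm is a finite list of steps that does not depend on $N$. Each step makes a real array $x$ from earlier arrays $x^1,\dots,x^n$:
$$\text{real step:}\quad x_r=f(w_r,x^1_r,\dots,x^n_r),\qquad\text{Fourier step:}\quad\hat x_q=g(|\hat z_q|,\hat x^1_q,\dots,\hat x^n_q)\quad(q\ne0).$$
In a Fourier step, $\hat x_0$ is zero or is copied from an earlier array. The function $g$ must respect changes of origin and inversion:
$$g(y,e^{i\theta}\zeta)=e^{i\theta}g(y,\zeta),\qquad g(y,\bar\zeta)=\overline{g(y,\zeta)}.\tag{3}$$

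The functions $f,g$ are Borel with at most linear growth. Their discontinuities must have probability zero under the limiting law of their arguments; Proposition 3 shows inductively that this law exists. The difference map with modulus projection and a voxel-wise projection is covered, provided ties in the projections have vanishing probability.

### 2.3. The optimal error

Let $\Gamma$ be a standard real Gaussian and $Z,W$ standard complex Gaussians, independent of each other and of $\xi$. For $a,b\ge0$ define
$$E_{\rm R}(b)=\mathbb E\bigl(z-\mathbb E[z\mid w,\ bz+\sqrt b\,\Gamma]\bigr)^2,\qquad E_{\rm F}(a)=\mathbb E\bigl|Z-\mathbb E[Z\mid |Z|,\ aZ+\sqrt a\,W]\bigr|^2 .$$
Both functions are positive and continuous. Comparison with linear estimates shows that
$$\Psi_{\rm R}(b)=\frac1{E_{\rm R}(b)}-1-b,\qquad\Psi_{\rm F}(a)=\frac1{E_{\rm F}(a)}-1-a$$
are nonnegative. The recursion is
$$b_0=0,\qquad a_k=\Psi_{\rm R}(b_k),\qquad b_{k+1}=\Psi_{\rm F}(a_k),\qquad e_k=E_{\rm R}(b_k).\tag{4}$$

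**Theorem 1.** *The numbers $e_k$ decrease to a limit $e_\infty$. As $N\to\infty$, the error of every dual-space algorithm with at most $k$ Fourier steps has a limit, which is at least $e_k$. Equality holds for the array $x^k$ defined by $y^0=0$ and*
$$x^k_r=\frac{\mathbb E[z\,e^{zy-b_kz^2/2}\mid w=w_r]}{\mathbb E[e^{zy-b_kz^2/2}\mid w=w_r]}\bigg|_{y=y^k_r},\qquad v^k=\frac{x^k}{E_{\rm R}(b_k)}-y^k,\tag{5}$$
$$\hat y^{k+1}_q=\frac{|\hat z_q|}{E_{\rm F}(a_k)}\,\frac{I_1(2|\hat z_q\hat v^k_q|)}{I_0(2|\hat z_q\hat v^k_q|)}\,\frac{\hat v^k_q}{|\hat v^k_q|}-\hat v^k_q\quad(q\neq0),\qquad\hat y^{k+1}_0=0.\tag{6}$$

Here $I_0,I_1$ are modified Bessel functions, and (6) is zero when $\hat v^k_q=0$.

Let $e(D,N)$ be the infimum of $\mathbb E(z_0-f)^2$ over real polynomials $f$ of degree at most $D$ in the intensities $|\hat z_q|^2$ ($q\ne0$), in $\hat\rho_0$, and in the indicators of the values of the hints. The coefficients may depend arbitrarily on $N$.

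**Theorem 2.** *For every fixed $D$, $\liminf_N e(D,N)\ge e_\infty$. Moreover, $\lim_{D\to\infty}\limsup_N e(D,N)=e_\infty$.*

## 3. Trees and their averages

A *field* is a real array of functions of $(\xi_r)$ that transforms covariantly under the invertible affine maps of $G$. Every array produced by an algorithm is a field. Because $m$ is prime, the joint law of the Fourier coefficients of several fields is the same at every $q\ne0$. We write
$$\|x\|_N^2=\mathbb Ex_0^2=N^{-1}\sum_q\mathbb E|\hat x_q|^2 .$$

### 3.1. Trees

A *tree* has finitely many leaves, each carrying a centered function $\varphi_i$ of $\xi$. It also has a rational linear space $L$ of allowed leaf positions $s=(s_i)$, and a linear form $\ell$ on $L$, the position of the root. Trees are generated by three rules.

* A single *leaf* has $L=\mathbb Q$ and $\ell(s)=s$.
* A *real product* has at least two factors. All are Fourier products, except that one may be a leaf. Its space $L$ is the subspace of $\prod_jL_j$ on which the $\ell_j$ agree, and $\ell$ is their common value.
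* A *Fourier product* has at least three factors, each a leaf or a real product, with signs $\iota_j=\pm1$ of sum 1. It has $L=\prod_jL_j$ and $\ell=\sum_j\iota_j\ell_j$.

Leaves and real products are called *R-trees*, and Fourier products *F-trees*. The all-ones vector $\mathbf 1$ lies in $L$, and $\ell(\mathbf 1)=1$.

The same integer equations define positions in $G$. For large $m$, each of the finitely many rational subspaces $K$ that occur in an argument has $N^{\dim K}$ points over $G$. A tree $t$ defines the field
$$t_r=N^{-(\dim L-1)/2}\sum_{s\in L,\ \ell(s)=r}{}'\ \prod_i\varphi_i(\xi_{s_i}),\tag{7}$$
where the prime restricts the sum to distinct sites. Without the prime, a real product would be the voxel-wise product of its factors, and a Fourier product would have coefficients $\prod_j\hat t^{\,j}_{\iota_jq}$.

Call a space of position vectors *connected* if there is no nonempty proper set $I$ of leaves such that the space is invariant under the coordinate projection $P_I$.

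**Lemma 1.**

1. *For an R-tree, $L$ is connected. For an F-tree, $\ker\ell$ is connected and no coordinate vanishes identically on it.*
2. *No two coordinates agree identically on $L$, or equivalently on $\ker \ell$.*
3. *If $0\ne s\in\ker\ell$ has at most two nonzero coordinates, then it has exactly two. They belong to leaves that are themselves factors of one Fourier product, and their signed sum is zero.*

*Proof.* (1) Use induction. For a Fourier product, $\ker\ell$ projects onto each $L_j$. If it is $P_I$-invariant, then so is each $L_j$, and $I$ is a union of factors. Take $j$ inside $I$ and $j'$ outside. The vector $\iota_j\mathbf 1_j-\iota_{j'}\mathbf 1_{j'}$ is in $\ker\ell$, but its projection is not. Such vectors also show that no coordinate vanishes.

For a real product, the vectors of $L$ supported on factor $j$ form $\ker\ell_j$. So again an invariant $I$ is a union of factors. Then $P_I\mathbf 1\notin L$.

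(2) The space $L$ projects onto each $L_j$, so induction handles leaves in the same factor. Leaves in different factors of a Fourier product are separated by some $\mathbf 1_j$. In a real product they are separated by a vector of some $\ker\ell_j$, by (1).

(3) The vector $s$ gives a position to the root of every subtree. Choose a subtree with nonzero position whose parent has position zero. The parent must be a Fourier product, and so it has a second factor with nonzero position. Each of these two factors contains a leaf with nonzero position, and a real product would contain two. So both factors are leaves. ∎

### 3.2. Two Gaussian pictures

The covariance $\mathbb E\,t_0t'_0$ is a sum over bijections $\pi$ between the leaves of $t$ and $t'$. A bijection that does not carry $\ker\ell$ onto $\ker\ell'$ contributes $O(N^{-1/2})$. By Lemma 1(2), the covariance therefore converges to
$$\langle t,t'\rangle=\sum_{\pi:(L,\ell)\cong(L',\ell')}\ \prod_i\mathbb E[\varphi_i\varphi'_{\pi(i)}].\tag{8}$$
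Let $\mathcal H$ be the real Hilbert space generated by the trees with this inner product. Let $\mathcal U$ and $\mathcal V$ be the closed spans of the F-trees and of the R-trees. The object $z$ is a leaf, and hence a unit vector of $\mathcal V$.

Let $U$ be a real Gaussian process on $\mathcal U$, independent of $\xi$, with $\mathbb E\,U(u)U(u')=\langle u,u'\rangle$. Let $V$ be a complex Gaussian process on $\mathcal V$ with $\mathbb E\,V(v)\overline{V(v')}=\langle v,v'\rangle$ and $\mathbb E\,V(v)V(v')=0$. Put $Z=V(z)$. Colons denote Wick products [16].

Each tree has a *real picture* $t^{\rm R}$ and a *Fourier picture* $t^{\rm F}$.

* For an F-tree $u$, put $u^{\rm R}=U(u)$. For an R-tree with F-factors $u^1,\dots,u^n$ and leaf factor $\varphi$, put $t^{\rm R}=\varphi(\xi)\,{:}U(u^1)\cdots U(u^n){:}$. Here $\varphi=1$ if there is no leaf factor, and $n=0$ for a single leaf.
* For an R-tree $v$, put $v^{\rm F}=V(v)$. For a Fourier product of $v^1,\dots,v^n$, let $t^{\rm F}$ be the Wick product of the $V(v^j)$, conjugated where $\iota_j=-1$.

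**Lemma 2.** *For any finite set of trees, $(\xi_0,(t_0))$ converges to $(\xi,(t^{\rm R}))$, and for $q\ne0$, $(\hat t_q)$ converges to $(t^{\rm F})$. Both convergences hold in law and with all moments.*

The proof is in the Appendix. Since $\mathbb E|\hat t_0|^2=O(1)$, Parseval's identity shows that both pictures extend to isometries on $\mathcal H$. Their ranges follow from the completeness of Wick polynomials.

* The real picture maps $\mathcal H$ onto all centered square-integrable functions of $(\xi,U)$.
* The Fourier picture maps $\mathcal H$ onto all square-integrable functions of $V$ with the symmetries (3). Indeed, the first symmetry selects the Wick monomials with one more $V$ than $\bar V$, and the second makes their coefficients real.

In particular $\mathcal H=\mathcal U\oplus\mathcal V$ orthogonally. Projection on $\mathcal U$ takes the part linear in $U$ (with constant coefficients) of the real picture. Projection on $\mathcal V$ takes the part linear in $V$ of the Fourier picture.

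### 3.3. The limit of an algorithm

For $c\in\mathbb R$ and $h\in\mathcal H$, write $x\to c+h$ if for every $\delta>0$ there is a finite combination $t$ of trees with $\|h-t\|<\delta$ and $\limsup_N\|x-c-t\|_N<\delta$. Inner products of fields then converge to those of their limits. The voxel average $N^{-1/2}\hat x_0$ tends to $c$ in $L^2$.

**Proposition 3.** *Suppose $x^i\to c_i+h_i$. The output of a real step converges to the $c+h$ given by*
$$c+h^{\rm R}=f(w,c_1+h_1^{\rm R},\dots,c_n+h_n^{\rm R}),$$
*and this remains true if $f$ depends on all of $\xi$. The output of a Fourier step converges to $c+h$, where $c$ is $0$ or the copied $c_i$, and*
$$h^{\rm F}=g(|Z|,h_1^{\rm F},\dots,h_n^{\rm F}).$$
*If the $x^i$ are polynomials of bounded degree in the indicators of the $\xi_r$, the same holds when $f$ is a polynomial, or $g$ is a polynomial in $|\hat z_q|^2$ and the $\hat x^i_q,\overline{\hat x^i_q}$ satisfying (3).*

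*Proof.* The stated $h$ exists by the description of the ranges. Let $t$ be any combination of trees. By Lemma 2 and approximation, $(\xi_0,x^1_0,\dots,x^n_0,t_0)$ converges in law to its real picture, with uniformly integrable squares. For a real step this gives
$$\|x-c-t\|_N^2\to\mathbb E(h^{\rm R}-t^{\rm R})^2=\|h-t\|^2 .$$
Now take $t$ close to $h$.

For a Fourier step use the same argument at one $q\ne0$. Approximation is legitimate there because $\mathbb E|\hat x_q|^2\le\frac N{N-1}\|x\|_N^2$ for every field. The term $q=0$ contributes $o(1)$ to Parseval's sum for $x-c-t$.

In the polynomial case, uniform integrability follows from hypercontractivity [17]: for polynomials of bounded degree in independent copies of a finitely-valued variable, each $L^p$ norm is at most a constant times the $L^2$ norm. ∎

## 4. Optimization of the algorithm

For $h\in\mathcal H$, let $h^\circ=h-\langle h,z\rangle z$ be its *noise*. Let $C$ be a closed subspace not containing $z$, and write
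$$\operatorname{dist}(z,C)^2=\frac1{1+s(C)},\qquad y_C=(1+s(C))\,P_Cz .$$
Then $y_C$ is the unique vector of $C$ such that
$$\langle h^\circ,y_C^\circ\rangle=\langle h,z\rangle\quad\text{for all }h\in C,\tag{9}$$
and $\langle y_C,z\rangle=\|y_C^\circ\|^2=s(C)$. We call $s(C)$ the signal-to-noise ratio of $C$.

If $A\subset\mathcal V$ and $B\subset\mathbb Rz\oplus\mathcal U$ are two such subspaces, their noises are orthogonal. So (9) gives
$$y_{A+B}=y_A+y_B,\qquad s(A+B)=s(A)+s(B).\tag{10}$$

Let $\mathcal R(B)$ consist of the $h\in\mathcal H$ whose real picture is a function of $w$ and the real pictures of $B$. Let $\mathcal F(A)$ consist of those whose Fourier picture is a function of $|Z|$ and the Fourier pictures of $A$. These are closed subspaces.

**Lemma 4.** *With $A,B$ as above, put $A'=\mathcal R(B)\cap\mathcal V$ and $B'=\mathcal F(A)\cap(\mathbb Rz\oplus\mathcal U)$. Then*
$$\mathcal R(B)=A'+B,\quad s(A')=\Psi_{\rm R}(s(B)),\qquad\mathcal F(A)=A+B',\quad s(B')=\Psi_{\rm F}(s(A)).$$

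*Proof.* If $h\in\mathcal R(B)$, then $h^{\rm R}$ is a function of $\xi$ and $U(B^\circ)$. The space $B^\circ$ is closed, because (9) bounds $|\langle\cdot,z\rangle|$ on $B$ by a multiple of the norm of the noise. So the $\mathcal U$-component of $h$ lies in $B^\circ$, and it can be removed by subtracting an element of $B$. Similarly, the $\mathcal V$-component of $h\in\mathcal F(A)$ lies in $A+\mathbb Rz$. This proves the two decompositions.

By (9), every element of $B$ is a multiple of $y_B$ plus an element of $B$ orthogonal to $z$ and $y_B$. The real pictures of the latter elements are Gaussians independent of $(\xi,y_B^{\rm R})$. The projection of $z$ on $\mathcal R(B)$ therefore has real picture $\mathbb E[z\mid w,y_B^{\rm R}]$. Here $y_B^{\rm R}=bz+\sqrt b\,\Gamma$ with $b=s(B)$. Thus $\operatorname{dist}(z,\mathcal R(B))^2=E_{\rm R}(b)$, and (10) gives $s(A')$.

In the same way, the projection of $z$ on $\mathcal F(A)$ has Fourier picture $\mathbb E[Z\mid|Z|,y_A^{\rm F}]$, which has the symmetries (3). Here $y_A^{\rm F}=aZ+\sqrt a\,W$ with $a=s(A)$, and (10) gives $s(B')$. ∎

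*Proof of Theorem 1.* Put
$$B_0=0,\qquad A_k=\mathcal R(B_k)\cap\mathcal V,\qquad B_{k+1}=\mathcal F(A_k)\cap(\mathbb Rz\oplus\mathcal U).$$
Both sequences increase, by induction. Lemma 4 gives $s(A_k)=a_k$, $s(B_k)=b_k$ and $\operatorname{dist}(z,\mathcal R(B_k))^2=e_k$. It also gives
$$\mathcal R(B_k)=A_k+B_k\ \subset\ A_k+B_{k+1}=\mathcal F(A_k)\ \subset\ \mathcal R(B_{k+1}).$$
By Proposition 3, real steps preserve $\mathbb R\oplus\mathcal R(B_k)$, and Fourier steps preserve $\mathbb R\oplus\mathcal F(A_k)$. After $k$ Fourier steps all limits therefore lie in $\mathbb R\oplus\mathcal R(B_k)$. This is the lower bound.

For equality, suppose $y^k\to y_{B_k}$. The first formula in (5) is the conditional mean found in Lemma 4, so $x^k$ converges to the projection of $z$ on $\mathcal R(B_k)$. By (10), $v^k\to y_{A_k}$.

Given $|Z|$ and $aZ+\sqrt a\,W=\zeta$, the phase of $Z$ has density proportional to $\exp(2\operatorname{Re}\bar\zeta Z)$. Hence the conditional mean of $Z$ is $|Z|\,(I_1/I_0)(2|Z\zeta|)\,\zeta/|\zeta|$. Equations (6) and (10) now give $y^{k+1}\to y_{B_{k+1}}$. ∎

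Let $\mathcal O$ be the closure of $\bigcup_k\mathcal R(B_k)$, so that $\operatorname{dist}(z,\mathcal O)^2=e_\infty$. The argument just given shows that algorithms with polynomial steps also have their limits in $\mathbb R\oplus\mathcal O$.

## 5. Polynomial estimators

We must show that the part of $z$ orthogonal to $\mathcal O$ is uncorrelated with every polynomial in the data. Random variables carry the $L^2$ norm and tensors the Euclidean norm. Constants may depend on the degree but not on $N$.

### 5.1. Variables and graphs

Choose a basis of the centered functions of $\xi$ that contains $z$ and a basis of the centered functions of $w$. Call the latter *hint functions*. We use three kinds of variables, with weights 1, 2 and 1:
$$\varphi(\xi_s)\ \ (\varphi\text{ a hint function}),\qquad Y_\tau=N^{-1/2}\sum_rz_rz_{r+\tau}\ \ (\tau\ne0),\qquad S_\varphi=N^{-1/2}\sum_r\varphi(\xi_r).$$
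Thus $Y$ is the Patterson function. With $Y_0=0$,
$$\hat Y_q=|\hat z_q|^2-1-N^{-1/2}S_{z^2-1}.\tag{11}$$
Let $\mathcal P_n$ be the space of polynomials of weight at most $n$. A polynomial of degree $D$ in the data lies in $\mathcal P_{2D}$.

A *pattern* is a nonempty list of variables whose labels $s$ or $\tau$ are left open. For a tensor $T$ indexed by the labels, put $X[T]=\sum_\lambda T(\lambda)X^1_{\lambda_1}\cdots X^n_{\lambda_n}$.

Let $\tilde X[T]$ be the same sum with each monomial replaced by its Appell polynomial, generated by $e^{\theta\cdot X}/\mathbb Ee^{\theta\cdot X}$. The difference $X[T]-\tilde X[T]$ has lower weight. Differentiating the generating function gives two facts about joint cumulants $\kappa$. First,
$$\mathbb E\bigl(f\tilde X[T]\bigr)=\sum_\lambda T(\lambda)\,\kappa(f,X^1_{\lambda_1},\dots,X^n_{\lambda_n}).\tag{12}$$
Second, the mean product of two Appell monomials is a sum over partitions of all their variables in which every block meets both monomials. Each partition contributes the product of the cumulants of its blocks.

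We expand cumulants by the Leonov–Shiryaev formula [18]. A cumulant of products is the sum, over partitions of the factors that connect all the products, of the product of the block cumulants. Our factors are centered functions of single sites. So a block contributes a constant if it has at least two factors, all at one site, and zero otherwise.

Draw the blocks as vertices. Each $Y$ is an *edge* between two different vertices, each hint variable is a *leg*, and each $S$ is a *stub*. Suppose the graph has $p$ edges and stubs in total. It contributes a constant times $N^{-p/2}$ times the number of placements of its vertices in $G$ that give the edges and legs their labels.

### 5.2. Two norm estimates

**Lemma 5.** $\|\tilde X[T]\|\le C\|T\|$.

*Proof.* Color the variables in a cumulant with two colors, using both, and regard the cumulant as a matrix from the labels of one color to those of the other. By the second fact above, it suffices to bound the operator norm of this matrix.

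Take one graph. It is connected, and each of its $\nu$ vertices has degree at least two, counting legs and stubs. The labels are linear forms in the vertex positions. Let $r_1,r_2$ be the ranks of the forms of the two colors. The squared operator norm is at most the largest row sum times the largest column sum, hence at most $CN^{2\nu-p-r_1-r_2}$. We need $r_1+r_2\ge2\nu-p$.

Always $r_1+r_2\ge\nu-1$, and $r_1+r_2\ge\nu$ if there is a leg. This settles the case $p>\nu$, and the case $p=\nu$ with a leg. If $p=\nu$ and there is no leg, the degree condition forces a single cycle without stubs. It has both colors, so $r_1+r_2=\nu$.

If $p=\nu-1$, the graph is acyclic and has no stubs. Two elements of different colors lie on a path that begins and ends with a leg. The edges and these two legs give $\nu+1$ forms with exactly one linear relation, and that relation involves both colors. So $r_1+r_2\ge\nu+1$. ∎

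**Lemma 6.** *For large $N$, every $f\in\mathcal P_n$ can be written as an element of $\mathcal P_{n-1}$ plus a sum of terms $X[T]$, one for each unordered pattern of weight $n$, with $\|T\|\le C\|f\|$.*

*Proof.* We have $Y_\tau=Y_{-\tau}$ and $\sum_{\tau}Y_\tau=N^{1/2}(S_z^2-1)-S_{z^2-1}$. Without raising the weight, we may therefore arrange the following:

* each $T$ is even and sums to zero in every label $\tau$;
* $S_\varphi$ occurs only for basis functions that are not hint functions;
* the hint variables in a monomial are at distinct sites;
* $T$ is symmetric in slots of the same type.

In the part of weight $n$, replace each $\varphi(\xi_s)$ by an indeterminate. This gives a homogeneous polynomial $Q$ of degree $n$. Let $|Q|$ be the norm of its symmetric coefficient tensor. This norm is unitarily invariant and comparable to the Euclidean norm of the monomial coefficients.

Fourier transform the indeterminates of the non-hint functions. Then $S_\varphi$ becomes the coordinate $\hat\varphi_0$, and $\sum_\tau T(\tau)Y_\tau$ becomes $\sum_{q\ne0}\hat T(q)\hat z_q\hat z_{-q}$. Two terms give the same monomial only if they differ by permuting like slots or changing signs of frequencies, and then their coefficients are equal. Hence $|Q|\ge c\sum\|T\|$.

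The sites of each $Y$ and each $S$ are summed over all translations. So the terms of $Q$ in which two sites coincide have norm $O(N^{-1/2})\sum\|T\|$. The other terms make up the component of $f$ involving exactly $n$ sites in the orthogonal (Hoeffding) decomposition. Its $L^2$ norm is comparable to its tensor norm, because the basis functions have a nonsingular covariance matrix. Thus $\|f\|\ge c'\sum\|T\|$. ∎

### 5.3. Correlations with a tree

The next lemma says that the polynomial best matched to a tree is itself computed by a dual-space algorithm.

**Lemma 7.** *Fix a tree $t$ and a pattern, and let $K(\lambda)=\kappa(t_0,X^1_{\lambda_1},\dots,X^n_{\lambda_n})$. There is a tensor $K^*$ with $\|K^*\|=O(1)$ and $\|K-K^*\|\to0$ such that $X[K^*]=x_0$ for a field $x$ converging to an element of $\mathbb R\oplus\mathcal O$.*

*Proof.* Expand $K$ in graphs, and call a vertex *marked* if it contains a leaf of $t$. By the prime in (7), a vertex contains at most one leaf. Every component contains a marked vertex. The marked positions range over $\ker\ell$ and the others are free.

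*The surviving graphs.* Fix a graph with $\nu_0$ unmarked vertices. Let $K'$ be its tensor with the constant omitted, and with the restrictions to distinct leaf sites and to $\tau\ne0$ dropped. Let $F$ be the space of placements whose labels all vanish. These placements are constant on components and zero on components with a leg.

The tensor $K'$ has $N^{\dim\ker\ell+\nu_0-\dim F}$ nonzero entries, each equal to $N^{\dim F-(\dim\ker\ell+p)/2}$. Therefore
$$\log_N\|K'\|^2=\dim F+\nu_0-p=\dim F-\sum_J(k_J-1+c_J).\tag{13}$$
Here $J$ runs over components, $k_J$ counts marked vertices, and $c_J$ counts independent cycles and stubs.

The dimension of $F$ is at most the number of components without legs. Each such component has $k_J-1+c_J\ge1$, since otherwise some block would have only one factor. So (13) is at most zero, and graphs for which it is negative can be discarded.

Suppose (13) is zero. Then every component with a leg is acyclic, has no stub, and has one marked vertex. Every component without a leg has $k_J-1+c_J=1$, and the indicator of its marked vertices lies in $\ker\ell$. By Lemma 1(3), it has two marked vertices, which are leaves of opposite sign in one Fourier product. It has no stub or cycle, so it is a path joining these two leaves.

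For such a graph, the restriction to distinct leaf sites removes a fraction $O(1/N)$ of the placements, by Lemma 1(2). This changes $K'$ by $O(N^{-1/2})$ in norm.

*The algorithm.* For a surviving graph, $X[K']$ is the value at the origin of a field computed as follows.

* A component with legs is evaluated from its ends toward its marked vertex. An edge multiplies Fourier coefficients by $\hat Y_q$. A vertex takes the voxel-wise product of its legs and incoming fields; this product is never empty. The result replaces the corresponding leaf of $t$.
* A path of $j$ edges replaces its two leaves by the factor $\hat Y_q^{\,j}$ in their Fourier product.
* The real and Fourier products of $t$ are then evaluated as ordinary products.

Modify this computation by setting the coefficient at $q=0$ to zero after every multiplication in Fourier space. The signs in each Fourier product still sum to 1, so (3) holds. By (11) and hypercontractivity, replacing $\hat Y_q$ by $|\hat z_q|^2-1$ changes the result by $o(1)$ in $L^2$. The modified field therefore converges to an element of $\mathbb R\oplus\mathcal O$.

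It remains to compare its coefficient tensor $K''$ with $K'$. Replace the variable in each slot by the unit vector $\mathbf e_s$ or $\mathbf e_\tau$. Each intermediate array then becomes a linear map $\Phi$ from $\mathbb C^G$ to a tensor space, whose columns are its entries. The initial maps, $s\mapsto\mathbf e_s$ and $q\mapsto N^{-1/2}\sum_\tau\chi_q(\pm\tau)\mathbf e_\tau$, are isometries.

A product in either space restricts a tensor product of such maps to the diagonal. A Fourier transform, or $q\mapsto-q$, composes with a unitary map, and deleting $q=0$ composes with a projection. All the maps are thus contractions. By telescoping, the Hilbert–Schmidt distance between the original and modified maps satisfies
$$\|\Phi'-\Phi''\|_{\rm HS}\le1+\sum_j\|\Phi'_j-\Phi''_j\|_{\rm HS}$$
at each product. It is therefore $O(1)$ at the end. By translation covariance the $N$ columns of the final difference have equal norms, so $\|K'-K''\|=O(N^{-1/2})$.

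Restrict the tensors $K''$ to $\tau\neq0$, and sum them over the surviving graphs with their constants. This gives $K^*$. ∎

### 5.4. Proof of Theorem 2

Trees with different numbers of leaves are orthogonal. Those with at most $2D$ leaves span a finite-dimensional space $\mathcal H_{2D}$. Let $\Delta$ be the projection of $z-P_{\mathcal O}z$ on $\mathcal H_{2D}$, written as a fixed combination of trees. Put
$$\delta_n=\sup\{|\mathbb E\,\Delta_0f|:\ f\in\mathcal P_n,\ \|f\|\le1\}.$$
Clearly $\delta_0=0$. Suppose $n\le2D$ and $\delta_{n-1}\to0$.

For a pattern of weight $n$, take $K$, $K^*$ and $x$ from Lemma 7, extended linearly to $\Delta$. The field $x$ is orthogonal to all trees with more than $2D$ leaves. So its limit lies in $\mathbb R\oplus(\mathcal O\cap\mathcal H_{2D})$, and $\mathbb E\,\Delta_0x_0\to0$.

By Lemma 5, $x_0-\tilde X[K^*]$ is an element of $\mathcal P_{n-1}$ of bounded norm. Hence (12) gives
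$$\mathbb E\,\Delta_0x_0=\langle K,K^*\rangle+O(\delta_{n-1})=\|K\|^2+o(1).$$
Thus $\|K\|\to0$ for every pattern of weight $n$.

By Lemmas 5 and 6, any $f\in\mathcal P_n$ with $\|f\|\le1$ is a sum of terms $\tilde X[T]$ with $\|T\|=O(1)$, plus an element of $\mathcal P_{n-1}$ of bounded norm. Equation (12) now gives $\delta_n\to0$.

Finally, $z-\Delta$ is the projection of $P_{\mathcal O}z$ on $\mathcal H_{2D}$, so its squared norm is at most $1-e_\infty$. Uniformly in $f\in\mathcal P_{2D}$,
$$|\mathbb E\,z_0f|\le\bigl(\sqrt{1-e_\infty}+o(1)\bigr)\|f\| .$$
This proves the lower bound.

For the converse, suppose a polynomial algorithm has limit $y\in\mathbb Rz\oplus\mathcal U$. The variable $y^{\rm R}$ has exponential moments, so $\mathbb E[z\mid w,y^{\rm R}]$ can be approximated in $L^2$ by a centered polynomial in $y^{\rm R}$ with coefficients depending on $w$. As in Lemma 4, subtracting a multiple of $y$ leaves some $v\in\mathcal V$. By (10), $s(\mathbb Rv)$ is as close to $\Psi_{\rm R}(s(\mathbb Ry))$ as we wish.

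The Fourier step is handled in the same way, using polynomials in $|Z|^2,v^{\rm F},\overline{v^{\rm F}}$ averaged over the symmetries (3). Since $\Psi_{\rm R}$ and $\Psi_{\rm F}$ are continuous, polynomial algorithms come arbitrarily close to each $e_k$. Their outputs are polynomials of bounded degree in the data. ∎

## 6. Optimal parameters and the critical fragment

Rescale the arrays in (5) and (6) to $y^k/b_k$ and $v^k/(1+a_k)$. When the ratios are defined, each half-step then has the form $(1+\gamma)\Pi-\gamma$ of the maps $f_i$ in (1), with the projection replaced by a conditional mean. The optimal parameters change with the iteration:
$$\gamma_{\rm R}^{\rm opt}=\frac{b_k}{1+a_k},\qquad\gamma_{\rm F}^{\rm opt}=\frac{1+a_k}{b_{k+1}} .$$

We now specialize to the atomic ensemble. Rounding the estimate of $\rho$ given by $x^k$ misclassifies at most a fraction $e_k+o(1)$ of the voxels, with probability tending to one. To see this, apply Proposition 3 to $\min\{1,4\sigma(1-\sigma)(z_r-x^k_r)^2\}$ and take the voxel average.

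**Theorem 3.** *For each $0<\sigma<1$ there is $\epsilon_c(\sigma)\in(0,1)$ such that $e_\infty>0$ for $\epsilon<\epsilon_c$ and $e_\infty=0$ for $\epsilon>\epsilon_c$. As $\sigma\to0$,*
$$\epsilon_c(\sigma)=(2\ln2-1)\,\sigma+O(\sigma^2).$$
*If $\epsilon=\eta\sigma$ with fixed $\eta<2\ln2-1$, then $e_\infty\ge1-2\sigma$ for all small $\sigma$.*

*Proof.* An algorithm can thin its fragment using independent coins added to the hint, and the coins do not change (4). By Theorem 1, $e_\infty$ is therefore nonincreasing in $\epsilon$, which defines $\epsilon_c$. Also, $e_\infty=0$ exactly when $b_k\to\infty$.

*The Fourier step.* We claim that
$$\Psi_{\rm F}(a)\ge\frac{a(1+a)}{1+3a}\ge\frac a3,\qquad\Psi_{\rm F}(a)=a+O(a^2)\quad(a\to0).\tag{14}$$
For $a>0$, let $V$ now denote $aZ+\sqrt a\,W$ scaled to unit variance. Write $Z=\lambda V+\nu W'$, with $W'$ an independent standard complex Gaussian, $\lambda^2=a/(1+a)$ and $\nu^2=1-\lambda^2$. Then
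$$(|Z|^2-\lambda^2|V|^2+\lambda^2-\nu^2)V=\lambda Z+\Bigl[\lambda\nu\bigl(V^2\bar W'+(|V|^2-1)W'\bigr)+\nu^2(|W'|^2-1)V\Bigr].$$
The left side is a function of $|Z|$ and $V$. The bracket is orthogonal to $Z$ and $V$, and has variance $3\lambda^2\nu^2+\nu^4$. So this statistic has signal-to-noise ratio $a(1+a)/(1+3a)$, which adds to the ratio $a$ of $V$ as in (10). This is the lower bound.

For the upper bound, $I_1(x)/I_0(x)\le x/2$ gives
$$1-E_{\rm F}(a)\le\mathbb E|Z|^4|aZ+\sqrt a\,W|^2=2a+6a^2 .$$
Together these prove (14).

*The real step.* Put $b=\sigma(1-\sigma)\theta$ and $\Lambda=\exp(\sqrt\theta\,\Gamma+\theta/2)$. The variable $\Lambda$ is the likelihood ratio at a voxel holding an atom. Bayes' rule gives
$$E_{\rm R}(b)=\mathbb E\,\frac{1-\epsilon}{1-\sigma+\sigma(1-\epsilon)\Lambda}.\tag{15}$$

Fix $\sigma$. Expanding (15) gives $E_{\rm R}(b)\ge(1-\epsilon)(1-b-O(b^{3/2}))$, so $\Psi_{\rm R}(b)=O(\epsilon+b^{3/2})$ near $(\epsilon,b)=(0,0)$. By (14), a small interval $[0,b^*]$ is mapped into itself when $\epsilon$ is small enough. Thus $\epsilon_c>0$.

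The arithmetic-geometric mean inequality in (15) gives $E_{\rm R}(b)\le C_\sigma\sqrt{1-\epsilon}\,e^{-\theta/8}$. For $\epsilon$ near 1 we thus have $\Psi_{\rm R}(b)\ge1+4b$ for all $b$. Then $b_{k+1}\ge(1+4b_k)/3$, and so $\epsilon_c<1$.

*Small density.* Let $\epsilon=\eta\sigma$ with $\eta\le1$. Since $\mathbb E\Lambda=e^\theta$, equation (15) gives, uniformly for $\theta\le30$,
$$E_{\rm R}(b)=1-\sigma(\eta+e^\theta-1)+O(\sigma^2).\tag{16}$$
With (14), the recursion becomes
$$\theta_{k+1}=\eta+e^{\theta_k}-1-\theta_k+O(\sigma)\qquad(\theta_k\le30).\tag{17}$$
The minimum of $e^\theta-1-2\theta$ is $1-2\ln2$, attained at $\theta=\ln2$.

If $\eta\le2\ln2-1-C\sigma$, with $C$ a large constant, then (17) maps $[0,\ln2]$ into itself. Equation (16) then gives $e_\infty\ge1-2\sigma$.

If $\eta\ge2\ln2-1+C\sigma$, then $\theta_k$ increases by at least $\sigma$ at each step while $\theta_k\le30$. For $\theta\ge30$ and $\sigma\le1/30$, estimate $\rho$ linearly from $(\sqrt\theta\rho+\Gamma)^2$. This statistic has signal variance $\theta b$ and noise variance $2+4\sigma\theta$, so its signal-to-noise ratio is at least $5b$. Hence $\Psi_{\rm R}(b)\ge4b$, and (14) gives $b_{k+1}\ge4b_k/3$. Thus $b_k\to\infty$. ∎

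Multiplying $\epsilon_c$ by $M\approx\sigma N$ gives (2). When no fragment is known, one can be guessed, as in the planted clique problem [19].

**Corollary.** *Let $\eta>2\ln2-1$, and let $\sigma$ be fixed and sufficiently small. There is a randomized algorithm which, given only the moduli $|\hat\rho_q|$ of an object from the atomic ensemble, finds a $0/1$ object with exactly these moduli with probability tending to one. It uses at most $\exp(\eta\sigma^2\ln(1/\sigma)N)$ arithmetic operations and function evaluations.*

*Proof.* Take $\epsilon=\eta'\sigma$ with $2\ln2-1<\eta'<\eta$. The number $M$ of atoms is known from $\hat\rho_0$. Draw $n$ from the binomial law with parameters $M,\epsilon$, and then draw uniform $n$-subsets of $G$ independently.

Each subset consists of atoms with probability at least $((M-n)/N)^n$. The first one that does has exactly the law of the fragment. With probability tending to one, it appears within
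$$\exp\Bigl[\Bigl(\epsilon\sigma\ln\frac1{\sigma(1-\epsilon)}+o(1)\Bigr)N\Bigr]$$
draws. For each draw, compute $x^k$, round it, and test all $0/1$ objects within Hamming distance $2e_kN$ against the data. By Theorem 3, $e_k\to0$, so the last search costs $e^{\delta N}$ with $\delta$ as small as we wish. ∎

The exponent is the index $M^2/N$ of [4] times a logarithm. Exhaustive search has $M$ in place of $M^2/N$. For exact integer data there are also number-theoretic methods [20], which lie outside both classes studied here and may be faster.

Theorems 1 and 2 concern a fixed number of iterations and a fixed degree. They do not bound the run time of arbitrary algorithms, or of the difference map when the number of iterations grows with $N$. Data truncated at a resolution sphere and atoms lying off the grid are not treated.

## Appendix

*Proof of Lemma 2.* We cut each tree into *pieces*.

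* At $r=0$, an F-tree is one piece, and the pieces of an R-tree are its F-factors. A piece has position space $K_j=\ker\ell_j$. Any remaining leaf sits at the origin and is absorbed into a function $\psi(\xi_0)$.
* At $q\ne0$, an R-tree is one piece, and the pieces of an F-tree are its factors. A piece has position space $K_j=L_j$ and carries a character $\chi_q(\pm\ell_j)$.

In both cases a piece has normalization $N^{-\dim K_j/2}$. By Lemma 1, $K_j$ is connected and no coordinate vanishes on it.

Expand a mixed moment, and partition the leaves of the pieces into blocks according to their sites. A block contains at most one leaf of each tree. It must contain at least two leaves, except that in the first case one block may be pinned at the origin. Let $P$ be the space of block positions compatible with all the $K_j$. The partition contributes
$$O\bigl(N^{\dim P-\frac12\sum_j\dim K_j}\bigr).$$

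Order the blocks. Call a block *free* if its position on $P$ is not determined by those of earlier blocks. Call a leaf *free* if its position on $K_j$ is not determined by those of earlier leaves of its piece. There are $\dim P$ free blocks and $\sum_j\dim K_j$ free leaves. Every leaf of a free block is free, and the pinned block is never free. Hence $2\dim P\le\sum_j\dim K_j$, and only partitions with equality survive.

Assume equality. Then in every ordering, each free leaf lies in a free block, and each free block has two leaves. Any block can be put first, and its leaves are then free. So all blocks are pairs and none is pinned.

For a set $\mathcal B$ of blocks, let $\operatorname{rk}_P\mathcal B$ and $\operatorname{rk}_j\mathcal B$ be the ranks of the corresponding coordinates on $P$ and on $K_j$. Putting $\mathcal B$ first shows that
$$2\operatorname{rk}_P\mathcal B=\sum_j\operatorname{rk}_j\mathcal B .$$
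Fix a piece $j$, and let $\mathcal B_i$ be the set of blocks joining it to piece $i$. Since $\operatorname{rk}_P\mathcal B_i$ is at most both $\operatorname{rk}_i\mathcal B_i$ and $\operatorname{rk}_j\mathcal B_i$, these two ranks are equal. The union of the $\mathcal B_i$ has rank at most $\dim K_j$ on $P$. Applying the identity to this union gives
$$\sum_i\operatorname{rk}_j\mathcal B_i\le\dim K_j .$$
So $K_j$ is the direct sum of its projections on the $\mathcal B_i$. As $K_j$ is connected, only one $\mathcal B_i$ is nonempty.

The surviving partitions therefore match the pieces in pairs, never within one tree, by bijections that identify their position spaces. By Lemma 1(2), requiring different blocks to occupy different sites removes only a fraction $O(1/N)$ of the placements.

At $r=0$, identifying $\ker\ell$ with $\ker\ell'$ is the same as identifying $(L,\ell)$ with $(L',\ell')$. Each pair of pieces thus gives (8), and the origin gives $\mathbb E\psi(\xi)$.

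At $q\ne0$, a pair has the extra factor obtained by averaging $\chi_q(\pm\ell\pm\ell')$ over $L$. This is 1 if the linear form vanishes, and 0 otherwise. Evaluating on $\mathbf 1$ shows that the form vanishes only if the signs are opposite and $\ell=\ell'$. So the pair gives (8) for opposite signs and zero for equal signs.

These are the rules for moments of the Wick products $t^{\rm R}$ and $t^{\rm F}$ [16], so all moments converge. In particular, the pieces converge in law to Gaussians, which are determined by their moments. The difference between a tree and the corresponding Wick polynomial in its pieces has second moment tending to zero. This gives convergence in law. ∎
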